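# Pointwise ghost tasking: how many ghost tasks are needed if none may be differentiated?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ghost tasking makes a linear differential system $R\xi=0$ parametrizable by passing to $R\xi=\Lambda\xi_{GT}$. A Gaussian Process is then conditioned on $\xi_{GT}=0$ at finitely many points. This is guaranteed to restore the original equations at those points only if $\Lambda$ contains no derivatives, which the known existence theorems do not ensure. We ask how many ghost tasks are needed under this restriction. For polynomial and real-analytic coefficients, we show that the answer is governed by solvability in formal power series. If the system is formally solvable at every point, one randomly chosen polynomial column is enough. For systems of Cauchy–Kovalevskaya type, its degree can be fixed independently of the coefficients, and the same column serves all values of the physical parameters. For arbitrary systems we prove local-to-global bounds that extend Forster's theorem on generators of modules. They give the exact number for full row-rank ODE systems and for polynomial PDE systems with isolated obstructions.

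**Highlights**

- One undifferentiated ghost task suffices for every formally solvable system.
- One scalar observation per collocation point then enforces all equations there.
- Kovalevskaya systems admit an explicit degree bound, uniform in their parameters.
- Without formal solvability, arbitrarily many such tasks can be necessary.

## 1. Introduction

A Gaussian Process (GP) can be made to satisfy a linear differential system exactly when the solutions form the image of a differential operator. Many physical systems lack such a parametrization. Moser, Albert and Ranftl [1] obtain one by adding auxiliary outputs $\xi_{GT}$, called ghost tasks, which enter the $q$ equations through an operator matrix $\Lambda$. The ghost tasks are afterwards conditioned to vanish.

In practice, this conditioning takes place at finitely many points. If $\Lambda$ contains derivatives, as in the first experiment of [1], then $\xi_{GT}(a)=0$ need not imply $(R\xi)(a)=0$. If $\Lambda$ is a matrix of functions, it does. We call such ghost tasks *pointwise*. The identity matrix always provides $q$ of them, and we ask how far this number can be lowered.

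### 1.1 Related Work

Parametrized GPs were made algorithmic in [2], and [1] identifies the method of [3] with the choice $\Lambda=\mathbb I_q$. The bound of two ghost tasks in [1] rests on Stafford's theorem [4].

Albert, Moser and Philipp [5] have since proved Stafford's cyclicity conjecture, which lowers the bound to one for polynomial coefficients. Their generator uses powers of a linear combination of coordinates and derivatives. That multiplier is a function when the operator is already in their normal form, which forces a constant principal symbol. In general the derivatives cannot be removed (Section 4.2).

Generators with function coefficients are classical when denominators are allowed. See Kolchin's primitive element theorem [6] and, for ODEs, Katz's local cyclic vectors [7]. Denominators, however, put poles into the kernel. We borrow one idea from the proof of the primitive element theorem: differentiating a relation with respect to the coefficients of a generic linear combination.

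Gromov [8, §2.3.8] proved that a generic underdetermined operator has a differential right inverse, and we follow his strategy of showing that the bad jets have large codimension. In his theorem all coefficients are generic. Here $R$ is prescribed, and only columns of order zero are free. In control theory, such right inverses have been constructed for parabolic systems under conditions on the coupling terms [9, 10]. Our general upper bound is modeled on Forster's theorem [11].

### 1.2 Contribution

To our knowledge, no general bound below $q$ was known for pointwise ghost tasks without denominators. We prove the following.

1. For systems of Kovalevskaya type, almost every polynomial column of an explicit degree works, simultaneously for all parameter values (Theorem 3.4).
2. For every system, of any rank, the minimal number lies between two quantities defined by formal solvability at single points (Theorem 3.6). For isolated obstructions this gives an exact formula (Corollary 3.7).
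3. One pointwise ghost task serves arbitrarily many copies of a system if and only if the system is formally solvable everywhere (Corollary 3.8).

Section 2 collects the tools and Section 3 contains the results. Section 4 gives three examples, and Section 5 discusses limitations.

## 2. Background

### 2.1 Parametrized Gaussian Processes

Let $x=(x_1,\dots,x_n)$ with $n\ge1$. The coefficient ring $A$ is one of the following:

- **(P)** the polynomial ring $\mathbb R[x]$;
- **(An)** the ring of real-analytic germs along a compact box $K\subset\mathbb R^n$ with nonempty interior.

A *point* is a maximal ideal $\mathfrak m$ of $A$. In case (P) this is a point of $\mathbb C^n$ up to conjugation, and in case (An) it is a point of $K$. The completion $\hat A_{\mathfrak m}$ is the ring of formal power series at that point. For a prime ideal $\mathfrak q$ we put $\dim\mathfrak q=n-\operatorname{ht}\mathfrak q$, where $\operatorname{ht}$ denotes height.

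Let $D=A\langle\partial_1,\dots,\partial_n\rangle$ and $R\in D^{q\times p}$. We call $\Lambda\in D^{q\times m}$ *valid* if $P=(R,\,-\Lambda)$ has a right inverse $S$ over $D$. This is the projective variant of ghost tasking in [1].

For valid $\Lambda$, the matrix $Q=\mathbb I-SP$ satisfies $PQ=0$, and $Q\eta=\eta$ whenever $P\eta=0$. Thus $Q$ parametrizes all smooth solutions $\eta=(\xi,\xi_{GT})$. Applying $Q$ to a latent GP with smooth paths gives the parametrized GP.

### 2.2 Algebraic tools

A *differential $A$-algebra* is a commutative $A$-algebra $B$ with commuting derivations $\partial_1,\dots,\partial_n$ extending those of $A$. Its operator ring is $D_B$, or simply $D$ when $B$ is clear. Coefficients are written on the left, and modules are right modules. We use the following notation.

- $e_1,\dots,e_q$ is the standard basis of $D^q$, and $\langle P\rangle\subset D^q$ is the submodule spanned by the columns of $P$.
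- For an ideal $J\subset B$, the submodule $JD^q$ consists of the columns with all coefficients in $J$.
- $F_sD$ consists of the operators of order at most $s$. For a quotient $N$ of $D^q$, the image of $(F_sD)^q$ is $F_sN$.
- The *principal symbol* of a column of order $s$ is its order-$s$ part, with $\partial$ replaced by commuting variables $\zeta$.
- $\operatorname{len}$ denotes length as a right $B$-module.

The *obstruction ideal* of $P$ is
$$I(P)=\{a\in B: e_ia\in\langle P\rangle\text{ for all }i\}.$$
We have $I(P)D^q\subset\langle P\rangle$, and $P$ has a right inverse exactly when $I(P)=B$. A homomorphism $\varphi$ of differential $A$-algebras maps $I(P)$ into $I(\varphi P)$. Forming $I(P)$ commutes with localization, because it is the annihilator of finitely many elements of the $B$-module $D^q/\langle P\rangle$.

**Lemma 2.1** (known facts).

1. *$A$ is a regular Noetherian domain whose maximal ideals have height $n$. For the Noetherian property in case (An), see [12].*
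2. *(Jacobian criterion [13, §40].) If $\mathfrak q\subset A$ is a prime of height $h$, then $\mathfrak qA_{\mathfrak q}$ is generated by $h$ elements whose gradients are linearly independent modulo $\mathfrak q$.*
3. *(Kashiwara [14, Ch. 17].) Let $M$ be a right module over the Weyl algebra $\mathbb R\langle f_1,\dots,f_h,\theta_1,\dots,\theta_h\rangle$, with $[\theta_i,f_j]=\delta_{ij}$, on which the $f_j$ act locally nilpotently. Let $M_0$ be their common kernel. Then every element of $M$ is uniquely a finite sum $\sum_\gamma w_\gamma\theta^\gamma$ with $w_\gamma\in M_0$.*
4. *(Good filtrations [15, App. D.1].) If $B$ is Noetherian, $N$ is a quotient of $D^q$, and $u_1,\dots,u_k$ generate a submodule $U\subset N$, then there is $s_1\ge 0$ with $U\cap F_{s-s_1}N\subset\sum_ju_jF_sD$ for all $s$.*
5. *([16, §3.4].) A finitely generated torsion-free module over a left and right Noetherian domain embeds in a free module.*

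We also need two elementary lemmas.

**Lemma 2.2.** *Let $B$ be a regular local ring of dimension $h$, and let $I$ be an ideal of finite colength. Then $\operatorname{len}(B/I^2)\le2^h\operatorname{len}(B/I)$.*

*Proof.* The associated graded ring of $B$ is a polynomial ring in $h$ variables $z$. Pass to initial forms and then to initial monomials. Both steps preserve colength, and $(\operatorname{in}I)^2\subset\operatorname{in}(I^2)$. If $z^\beta\notin(\operatorname{in}I)^2$, then $z^{\lfloor\beta/2\rfloor}\notin\operatorname{in}I$. The map $\beta\mapsto\lfloor\beta/2\rfloor$ is $2^h$-to-one. ∎

**Lemma 2.3.** *Let $A$ be of type (P) or (An) in $d$ variables. Let $J\subset A[c_1,\dots,c_\nu]$ be an ideal of height greater than $d$, where the unit ideal has infinite height. Then, for Lebesgue almost every $c^0\in\mathbb R^\nu$, substituting $c=c^0$ maps $J$ onto $A$.*

*Proof.* In case (P), the ring $\mathbb R(c)\otimes A$ has dimension $d$, so $J$ generates the unit ideal there. Hence $J$ contains a nonzero polynomial in $c$ alone.

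In case (An), generators of $J$ define a real-analytic set $Z$ near $K\times\mathbb R^\nu$. At a point of $K\times\mathbb R^\nu$, the local ring of $A[c]$ and the ring of convergent power series have the same completion. So $J$ generates an ideal of height greater than $d$ in the latter, and the germ of $Z$ has dimension less than $\nu$. The projection of $Z\cap(K\times\mathbb R^\nu)$ to $\mathbb R^\nu$ is therefore a null set. For $c^0$ outside it, the specialized ideal has no zero in $K$ and equals $A$. ∎

## 3. Pointwise ghost tasking

### 3.1 Bridging ghost tasks and collocation

**Proposition 3.1.** *A matrix $\Lambda\in D^{q\times m}$ lies in $A^{q\times m}$ if and only if $u(a)=0$ implies $(\Lambda u)(a)=0$, for all smooth $u$ and all real points $a$.*

*Proof.* One direction is clear. For the other, write $\Lambda=\sum\Lambda_\beta\partial^\beta$ and take $u=(x-a)^\beta v$, with $\beta\ne0$ and $v\in\mathbb R^m$. Then $(\Lambda u)(a)=\beta!\,\Lambda_\beta(a)v$, so $\Lambda_\beta=0$. ∎

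For pointwise $\Lambda$, every sample satisfies $|(R\xi)(a)|\le\|\Lambda(a)\|\,|\xi_{GT}(a)|$. The ghost tasks thus bound the residual of all $q$ equations at every point.

**Definition 3.2.** The *pointwise ghost number* $\operatorname{gh}(R)$ is the least $m\ge0$ for which a valid $\Lambda\in A^{q\times m}$ exists.

An operator matrix is *formally solvable* at $\mathfrak m$ if it acts surjectively on vectors over $\hat A_{\mathfrak m}$. Let $\mu(\mathfrak m)$ be the least $m\geq 0$ such that $(R,-\Lambda_0)$ is formally solvable at $\mathfrak m$ for some $\Lambda_0\in A^{q\times m}$. For primes $\mathfrak q\subset A$, put
$$\mu(\mathfrak q)=\min_{\mathfrak m\supset\mathfrak q}\mu(\mathfrak m),\qquad b(R)=\max\Big(\{1\}\cup\{\mu(\mathfrak q)+\dim\mathfrak q:\ \mu(\mathfrak q)\ge1\}\Big).$$

Because of the minimum, an irreducible subvariety contributes to $b(R)$ only if formal solvability fails at every one of its points.

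### 3.2 Foundations of pointwise ghost tasking

Both theorems come from one inequality. It limits how freely a ghost column can vary at a place where it fails.

**Lemma 3.3** (length inequality). *Let $B$ be a local differential $A$-algebra with finitely generated maximal ideal $\mathfrak n$ and residue field $\kappa$. Let $P=(R',-\lambda)$, where $R'$ is a matrix over $D_B$ and $\lambda\in B^q$. Suppose that $I=I(P)$ satisfies $\mathfrak n^t\subset I\subset\mathfrak n$ for some $t$. Let $s,r\ge0$ and assume:*

*(a) For each $i$ and each $|\alpha|\le s$, there is a derivation $\vartheta$ of $B$ that commutes with the $\partial_l$, kills the coefficients of $R'$, and satisfies $\vartheta\lambda=x^\alpha e_i$.*

*(b) The module $W=\langle R'\rangle+I^2D^q$ contains $q$ columns whose orders sum to at most $r$ and whose principal symbols, reduced modulo $\mathfrak n$, are linearly independent over $\kappa[\zeta]$.*

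*Then*
$$(s+n)\operatorname{len}(B/I)\le nr\operatorname{len}(B/I^2).$$

*Proof.* We first show that
$$L\in F_sD,\quad\lambda L\in W\quad\Longrightarrow\quad L\in ID.\tag{1}$$
Acting on coefficients, each $\vartheta$ from (a) is a derivation of $D$. It preserves $\langle R'\rangle$ and maps $I^2$ into $I$, so $\vartheta W\subset\langle P\rangle$. Since
$$\vartheta(\lambda L)=e_ix^\alpha L+\lambda\,\vartheta(L),$$
we get $e_ix^\alpha L\in\langle P\rangle$.

Consider the right ideal $\mathcal J=\{G\in D:e_iG\in\langle P\rangle\text{ for all }i\}$. It contains $x^\alpha L$ for $|\alpha|\le s$. Hence it contains every iterated commutator of $L$ with at most $s$ coordinate functions. Write $L=\sum a_\beta\partial^\beta$. Commuting $\gamma_l$ times with each $x_l$ gives
$$\pm\sum_{\beta\ge\gamma}\frac{\beta!}{(\beta-\gamma)!}\,a_\beta\,\partial^{\beta-\gamma}\in\mathcal J\qquad(|\gamma|\le s).$$
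Descending induction on $|\gamma|$ yields $a_\gamma\in\mathcal J\cap B=I$. This proves (1).

Put $N=D^q/W$. By (1), the right $B$-linear map $F_sD\to F_sN$, $L\mapsto\lambda L$, has its kernel in $ID$. Therefore
$$\operatorname{len}F_sN\ge\binom{s+n}{n}\operatorname{len}(B/I).\tag{2}$$

Let $\sigma_1,\dots,\sigma_q$ be the reduced symbols from (b), of degrees $r_1,\dots,r_q$. The module $F_jN/F_{j-1}N$ is killed by $I^2$. By Nakayama's lemma, its number of generators is at most the dimension of the degree-$j$ part of $\kappa[\zeta]^q/\sum\sigma_i\kappa[\zeta]$.

The $\sigma_i$ generate a free submodule. So the sum of these dimensions over $j\le s$ is the sum over $i$ of the number of monomials with degree in $(s-r_i,s]$. Each such degree has at most $\binom{s+n-1}{n-1}$ monomials, and hence
$$\operatorname{len}F_sN\le r\binom{s+n-1}{n-1}\operatorname{len}(B/I^2).\tag{3}$$
Now compare (2) and (3), using $\binom{s+n}{n}=\frac{s+n}{n}\binom{s+n-1}{n-1}$. ∎

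In the next theorem only, we allow $k\ge0$ physical parameters $\phi$. The ring $A$ is then of type (P) or (An) in the $n+k$ variables $(x,\phi)$, and only $x$ is differentiated.

We say that $R$ is of *Kovalevskaya type with total order $r$* if, at every point $\mathfrak m$, it has $q$ columns whose orders sum to at most $r$ and whose principal symbols have nonzero determinant in $(A/\mathfrak m)[\zeta]$. This asks for one noncharacteristic direction at each point. Both the direction and the columns may depend on the point.

**Theorem 3.4** (one random column). *Let $R$ be of Kovalevskaya type with total order $r$, and let*
$$\delta\ge n\,2^{\,n+k}\,r.$$
*Then almost every column $\lambda\in\mathbb R[x]^q$ of degree at most $\delta$ is valid. The right inverse has coefficients in $A$, so a single parametrization $Q^\phi$ holds for all parameter values.*

*Proof.* Let $\lambda_c=\sum_{i,|\alpha|\le\delta}c_{i\alpha}x^\alpha e_i$, where the $c_{i\alpha}$ are indeterminates killed by all $\partial_l$. Put $I=I(R,-\lambda_c)\subset A[c]$. By Lemma 2.3, it suffices to show that $\operatorname{ht}I>n+k$.

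Suppose that $\mathfrak p$ is a minimal prime of $I$ with height at most $n+k$. The ring $B=A[c]_{\mathfrak p}$ is regular local, and $IB$ is primary to its maximal ideal. Condition (a) holds with $s=\delta$ and $\vartheta=\partial/\partial c_{i\alpha}$.

For (b), choose a point $\mathfrak m\supset\mathfrak p\cap A$ and the corresponding $q$ columns of $R$. Their symbol determinant is nonzero modulo $\mathfrak m$, hence also modulo $\mathfrak p$. Lemmas 3.3 and 2.2 give $\delta+n\le n2^{n+k}r$, a contradiction. ∎

For a general system the symbols of $R$ may degenerate, and condition (b) has to come from formal solvability. For a matrix $Y$ of differential indeterminates, let $A\{Y\}$ be the polynomial ring over $A$ in all formal derivatives of its entries.

**Lemma 3.5.** *Let $\mathfrak q\subset A$ be prime and let $t\ge1$. Let $Y'$ be a $q\times\mu(\mathfrak q)$ matrix of differential indeterminates, and let $B'$ be the localization of $A\{Y'\}$ at $\mathfrak qA\{Y'\}$. Put*
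$$N'=D_{B'}^q\big/\big(\langle R,Y'\rangle+\mathfrak q^tD_{B'}^q\big).$$
*Then each $e_i\in N'$ is killed by an operator whose principal symbol is nonzero modulo $\mathfrak qB'$. If $\mathfrak q$ is maximal, then $N'=0$.*

*Proof.* Choose $\mathfrak m\supset\mathfrak q$ and $\Lambda_0\in A^{q\times\mu(\mathfrak q)}$ such that $P_0=(R,-\Lambda_0)$ is formally solvable at $\mathfrak m$. In Steps 1 and 2 we work over $B_0=A_{\mathfrak q}$, with residue field $\kappa$. Put
$$N=D^q/(\langle R\rangle+\mathfrak q^tD^q).$$
Let $U\subset N$ be generated by the columns $u_j$ of $\Lambda_0$, and let $M=N/U$. By the Leibniz rule, $\mathfrak q^{t+s}$ kills $F_sN$.

*Step 1: $\operatorname{len}F_sM=O(s^{n-1})$.*

Take generators $f_1,\dots,f_h$ of $\mathfrak qB_0$ as in Lemma 2.1(2). Complete them by $n-h$ of the $x_l$ to a system with invertible Jacobian. Let $\theta_1,\dots,\theta_h,\tau_1,\dots,\tau_{n-h}$ be the dual basis of $\sum B_0\partial_l$. These derivations commute, because their brackets kill all $n$ members of the system.

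The $\tau_j$ preserve $\mathfrak qB_0$. They define the Noetherian domain $D'=\kappa\langle\tau\rangle$, and $D/\mathfrak qD=\bigoplus_\gamma D'\theta^\gamma$ is a $(D',D)$-bimodule. With $M_0=\{w\in M:w\mathfrak q=0\}$, Lemma 2.1(3) gives
$$M\cong M_0\otimes_{D'}D/\mathfrak qD.$$
Since $M$ is finitely generated over $D$, it follows that $M_0$ is finitely generated over $D'$.

Suppose that $M_0$ is not a torsion module. Lemma 2.1(5), applied to $M_0$ modulo torsion, gives a nonzero map $M_0\to D'$. This induces a nonzero $D$-linear map $M\to D/\mathfrak qD$. Lift the images of the $e_i$ and clear denominators on the left. We obtain a row $T\in D_A^{1\times q}$ with some coefficient outside $\mathfrak q$, such that all coefficients of $TP_0$ lie in $\mathfrak q$.

Every $v\in A^q$ equals $P_0u$ for a vector $u$ over $\hat A_{\mathfrak m}$. Applying $T$ to $v$ therefore gives an element of $\mathfrak q\hat A_{\mathfrak m}\cap A=\mathfrak q$. Take $v=x^\beta e_i$ and use induction on $|\beta|$. It follows that all coefficients of $T$ lie in $\mathfrak q$, a contradiction.

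So $M_0$ is torsion. Each $w\in M_0$ is then killed by $\mathfrak q$ and by an operator with nonzero symbol modulo $\mathfrak q$. Hence $\operatorname{len}(wF_sD)=O(s^{n-1})$. Finitely many such $w$ generate $M$, which proves Step 1.

*Step 2: the module $U_s=\sum_ju_jF_sD$ satisfies $\operatorname{len}(F_sN/U_s)=O(s^{n-1})$.*

With $s_1$ from Lemma 2.1(4),
$$\operatorname{len}(F_sN/U_s)\le\operatorname{len}(F_sN/F_{s-s_1}N)+\operatorname{len}F_{s-s_1}M.$$
The first term is at most $s_1q\binom{s+n-1}{n-1}\operatorname{len}(B_0/\mathfrak q^tB_0)$. The second is covered by Step 1.

*Step 3: $\operatorname{len}F_sN'=O(s^{n-1})$.*

Let $y$ list the derivatives of order at most $s$ of the entries of $Y'$. By moving coefficients to the right, write each column $Y'_j\partial^\beta$, $|\beta|\le s$, as an element of $F_sN\otimes_{B_0}B_0[y]$. Let $C$ be the quotient of this $B_0[y]$-module by those elements. Then $C\otimes_{B_0[y]}B'$ maps onto $F_sN'$.

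Let $z$ be $y$ minus the corresponding derivatives of $\Lambda_0$. Then $B_0[y]=B_0[z]$ and $C/Cz=F_sN/U_s$. By Cohen's structure theorem, the Artinian ring $\bar B=B_0/\mathfrak q^{t+s}B_0$ contains a copy of its residue field $\kappa$. This makes $C$ a finitely generated $\kappa[z]$-module.

Moreover, $B'/\mathfrak q^{t+s}B'=\bar B\otimes_\kappa\kappa'$, where $\kappa'$ is the rational function field over $\kappa$ in $z$ and the higher derivatives of $Y'$. Generic rank is at most the dimension of any fibre, so
$$\operatorname{len}F_sN'\le\dim_{\kappa'}\big(C\otimes_{\kappa[z]}\kappa'\big)\le\dim_\kappa C/Cz=O(s^{n-1}).$$

*Step 4: conclusion.*

If all operators killing $e_i\in N'$ had symbols in $\mathfrak qB'[\zeta]$, we would have $\operatorname{len}(e_iF_sD_{B'})\ge\binom{s+n}{n}$. This contradicts Step 3.

Finally, let $\mathfrak q$ be maximal, so that $h=n$, and suppose that $N'\ne0$. Lemma 2.1(3) provides $0\ne w\in N'$ with $w\mathfrak q=0$. It also shows that $G\mapsto wG$ embeds $D_{B'}/\mathfrak qD_{B'}=\bigoplus_\gamma\kappa'\theta^\gamma$ in $N'$. Then $\operatorname{len}(wF_sD_{B'})=\binom{s+n}{n}$, which again contradicts Step 3. ∎

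**Theorem 3.6** (local-to-global bounds). *For every $R\in D^{q\times p}$,*
$$\max_{\mathfrak m}\mu(\mathfrak m)\ \le\ \operatorname{gh}(R)\ \le\ b(R).$$
*More precisely, if $m\ge b(R)$ and $\delta$ is sufficiently large, then almost every $\Lambda\in\mathbb R[x]^{q\times m}$ of degree at most $\delta$ is valid. If $R$ is formally solvable at every point, one may take $m=1$.*

*Proof.* A matrix with a right inverse is formally solvable everywhere, which gives the lower bound.

For the upper bound, let $Y$ be a $q\times m$ matrix of differential indeterminates. Put $\mathcal A=A\{Y\}$ and $I=I(R,-Y)$. Let $\mathcal A_s$ be the $A$-subalgebra generated by the derivatives of order at most $s$, and put $I_s=I\cap\mathcal A_s$. The heights of the $I_s$ are nondecreasing. We claim that they eventually exceed $n$.

*Step 1: a failing prime.* Suppose instead that $\operatorname{ht}I_s=h\le n$ for all $s\ge s_0$. A prime of height $h$ containing $I_{s+1}$ is minimal over $I_s\mathcal A_{s+1}$. It is therefore extended from a prime of height $h$ containing $I_s$. These primes thus form a decreasing sequence of nonempty finite sets.

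Consequently, $I_{s_0}$ has a minimal prime $\mathfrak p_0$ of height $h$ with $I\subset\mathfrak p:=\mathfrak p_0\mathcal A$. The maximal ideal $\mathfrak n$ of $B=\mathcal A_{\mathfrak p}$ is finitely generated, and $\mathfrak n^t\subset IB\subset\mathfrak n$ for some $t\ge1$.

*Step 2: enough columns remain generic.* Put $\mathfrak q=\mathfrak p\cap A$. The prime induced by $\mathfrak p_0$ in the polynomial ring $\operatorname{Frac}(A/\mathfrak q)\otimes_A\mathcal A_{s_0}$ has height
$$h'=h-\operatorname{ht}\mathfrak q\le\dim\mathfrak q.$$
So all but $h'$ of the variables form a transcendence basis of its residue field. The omitted variables belong to at most $h'$ columns of $Y$.

If $\mu(\mathfrak q)\ge1$, then $m-h'\ge\mu(\mathfrak q)$, and we let $Y'$ consist of $\mu(\mathfrak q)$ of the other columns. If $\mu(\mathfrak q)=0$, we let $Y'$ be empty. In both cases $\mathfrak p\cap A\{Y'\}=\mathfrak qA\{Y'\}$. Hence the ring $B'$ of Lemma 3.5 maps to $B$ by a local homomorphism.

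*Step 3: contradiction.* Apply Lemma 3.5 with exponent $2t$, noting that $\mathfrak q^{2t}\subset I^2B$. If $\mathfrak q$ is maximal, we get $D_B^q=\langle R,Y'\rangle+\mathfrak q^{2t}D_B^q\subset\langle R,Y\rangle$. Then $IB=B$, which is false.

If $\mathfrak q$ is not maximal, the definition of $b(R)$ gives $m>\mu(\mathfrak q)$. Let $\lambda$ be a column of $Y$ outside $Y'$. Let $R'$ consist of $R$ and all the other columns of $Y$.

Condition (a) of Lemma 3.3 holds for every $s$. Indeed, take the $A$-linear derivation that sends each formal derivative $\partial^\beta\lambda$ to $\partial^\beta(x^\alpha)e_i$ and kills the derivatives of the other columns. It commutes with the $\partial_l$ on generators, and it extends to $B$.

Condition (b) holds for the columns $e_iG_i$, where $G_i$ is the operator from Lemma 3.5. Their orders do not depend on $s$. So Lemma 3.3 bounds $s$, although $s$ is arbitrary. This proves the claim.

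*Step 4: specialization.* Take $\delta$ with $\operatorname{ht}I_\delta>n$. Let $\Lambda_c$ be the matrix of polynomials of degree at most $\delta$ with indeterminate constant coefficients $c$. The differential homomorphism $Y\mapsto\Lambda_c$ restricts to an isomorphism $\mathcal A_\delta\to A[c]$, because it is triangular on the variables with diagonal entries $\beta!$. Hence $I(R,-\Lambda_c)$ has height greater than $n$, and Lemma 2.3 applies. ∎

### 3.3 Properties of pointwise ghost tasking

**Corollary 3.7** (exact value). *Suppose that $R$ has no right inverse. Then*
$$\operatorname{gh}(R)=\max\Big(1,\ \max_{\mathfrak m}\mu(\mathfrak m)\Big)$$
*in each of the following cases:*

1. *$n=1$ and $R$ has full row rank;*
2. *$A=\mathbb R[x]$, and the set of points of $\mathbb C^n$ where $R$ is not formally solvable contains no algebraic curve.*

*Proof.* By Theorem 3.6, it suffices to show that $\mu(\mathfrak q)=0$ for all nonmaximal primes. In case 2 this follows from the hypothesis.

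In case 1 the only such prime is $0$. Full row rank makes $D^q/\langle R\rangle$ a torsion module, so $e_iG_i\in\langle R\rangle$ for some nonzero $G_i$. At a point where no leading coefficient of the $G_i$ vanishes, each $G_i$ is formally solvable, and hence so is $R$. ∎

Repeated identical subsystems, such as the pendula of [1], are a typical cause of non-parametrizability. Let $R^{\oplus j}$ denote the block diagonal matrix with $j$ copies of $R$.

**Corollary 3.8** (dichotomy). *If $R$ is formally solvable at every point, then $\operatorname{gh}(R^{\oplus j})\le1$ for all $j$. Otherwise there is $\varepsilon>0$ with $\operatorname{gh}(R^{\oplus j})\ge\varepsilon j$ for all $j$.*

*Proof.* The first statement follows from Theorem 3.6. For the second, suppose that $Ru=v$ has no formal solution at $\mathfrak m$. This is a linear system for the Taylor coefficients of $u$, and each equation involves finitely many of them. So some finite subsystem is already inconsistent.

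Hence $\hat A_{\mathfrak m}^q/(R\hat A_{\mathfrak m}^p+\mathfrak m^s\hat A_{\mathfrak m}^q)\ne0$ for some $s$. For $R^{\oplus j}$, the corresponding space has dimension at least $j$ over $A/\mathfrak m$. A valid pointwise $\Lambda$ with $m$ columns maps $(A/\mathfrak m^s)^m$ onto it. Therefore $m\binom{s+n-1}{n}\ge j$. ∎

**Growth of the degree.** The linear dependence on $r$ in Theorem 3.4 is necessary. Take $R=\partial_1^\rho\,\mathbb I_q$, so that $r=\rho q$, and suppose that $\deg\lambda<\rho(q-1)$. Fix a line through the interior of the domain, parallel to the $x_1$-axis. Counting dimensions gives a nonzero vector $u(x_1)$ of polynomials of degree less than $\rho$ with $\lambda\cdot u=0$ on that line. The distribution with density $u$ on the line is killed by the adjoint of $(R,-\lambda)$. So $\lambda$ is not valid.

**Recovering two known theorems.** If $R$ has order zero, then $\operatorname{gh}(R)$ is the minimal number of generators of the $A$-module $\operatorname{coker}R$. In case (P), Theorem 3.6 then gives Forster's bound [11].

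A finitely generated torsion module over the real Weyl algebra is a quotient of $(D/GD)^q$ for some $G\ne0$. After a linear symplectic change of variables, $G$ has a constant principal symbol [5, Prop. 3.2, Lemma 3.5]. Theorem 3.4 applied to $G\,\mathbb I_q$ then recovers the cyclicity proved in [5].

**Number of latent functions.** In case (P), the kernel of a right-invertible $P$ is projective of rank $p+m-q$. By [4, Thms. 3.1 and 3.6], it has a generating set of size at most $\max(2,p+m-q)$, which may replace the columns of $Q$. A square, formally solvable polynomial system therefore needs at most one pointwise ghost task and two latent functions.

## 4. Examples

### 4.1 Example 1: The tripendulum

Put $G=\partial_t^2+\omega^2$ with $\omega^2=g/\ell\ne0$. The ghost column used in [1] is $-(1,\partial_t,t)^T$. The residual of the second equation is then, up to sign, the derivative of the ghost task, which is not conditioned.

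The pointwise column $(0,1,t)^T$ is also valid. In $D^3/\langle P\rangle$ we have
$$e_iG=0,\qquad e_1+e_2+e_3=0,\qquad e_2+e_3t=0.$$
It follows that $0=e_3(Gt-tG)=2e_3\partial_t$. Hence $e_3\omega^2=0$, and all $e_i$ vanish.

All three system matrices displayed in [1] are of Kovalevskaya type, with $r=6$, $2$ and $4$. For the magnetostatic matrix, use its first, second and fourth columns and the direction $dz$. On any compact box with $\ell>0$ or $\nu_0>0$, as appropriate, Theorem 3.4 gives each system one pointwise ghost task for all parameter values.

### 4.2 Example 2: Tracers in a stagnation flow

Let $A=\mathbb R[x,y]$ and $R=(x\partial_x-y\partial_y-\alpha)\,\mathbb I_q$, with $\alpha\in\mathbb R$ fixed. We claim that
$$\operatorname{gh}(R)=\begin{cases}1,&\alpha\notin\mathbb Z,\\[2pt] \big\lceil q/(|\alpha|+1)\big\rceil,&\alpha\in\mathbb Z.\end{cases}$$
Away from the origin the vector field is nonzero, so $R$ is formally solvable there. By Corollary 3.7, only $\mu$ at the origin matters. The operator multiplies $x^iy^j$ by $i-j-\alpha$, so $\mu=0$ for $\alpha\notin\mathbb Z$.

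For integer $\alpha$ we may assume $\alpha\ge0$ by symmetry. The obstructions are the coefficients of $x^{\alpha+j}y^j$, $j\ge0$, in each equation.

The coefficient of $x^\alpha$ in $\Lambda u$ depends only on the coefficients of $1,x,\dots,x^\alpha$ in $u$. This forces $m(\alpha+1)\ge q$. Conversely, the column $(1,x,\dots,x^\alpha)^T$ removes the obstructions of $\alpha+1$ equations, because the monomials $x^{\alpha+j-i}y^j$ with $0\le i\le\alpha$ and $j\ge0$ are distinct. This proves the claim.

For $\alpha=0$, all $q$ pointwise ghost tasks are needed, although one differentiated ghost task suffices by [5].

### 4.3 Example 3: A twisted obstruction

The dimension term in $b(R)$ cannot be dropped. Over $\mathbb R[x,y]$, take the familiar presentation of the Möbius band,
$$R=\begin{pmatrix}1+x&y\\y&1-x\end{pmatrix}.$$
Here $\mu=1$ on the conic $x^2+y^2=1$ and $\mu=0$ elsewhere, so $b(R)=2$.

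At $(\cos\theta,\sin\theta)$, the image of $R$ is spanned by $v=(\cos\frac\theta2,\sin\frac\theta2)^T$. For any column $\lambda$, the function $\det(v,\lambda)$ takes opposite values at $\theta=0$ and $\theta=2\pi$, so it has a zero. At that point $(R,-\lambda)$ is not surjective. Hence $\operatorname{gh}(R)=2$.

## 5. Discussion and Qualitative Comparison

### 5.1 Practical considerations and limitations

For a polynomial system over $\mathbb Q$ and $m\ge b(R)$, the valid matrices of large degree contain a nonempty Zariski open set. Enumerating pointwise integer candidates and testing each for a right inverse therefore terminates. This gives a guarantee for the heuristic search used in [1].

The appendix of [1] warns that a parametrization can fail at special parameter values. That matters in inverse problems, where the parameters vary during inference. Theorem 3.4 excludes such failures for Kovalevskaya systems.

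Several limitations remain:

- The degree threshold in Theorem 3.6 is not explicit, and we do not bound the order of $Q$.
- We have run no numerical experiments. Dense random columns may produce expensive kernels.
- The lower bounds concern the projective variant of ghost tasking. The torsion-free variant may need fewer tasks.
- The proofs use Noetherian coefficient rings and do not cover arbitrary $C^\infty$ coefficients.

### 5.2 Qualitative Method Comparison

| Construction | Ghost tasks | Pointwise | Systems covered |
|---|---|---|---|
| Identity coupling [3] | $q$ | yes | all |
| Two generators [1, 4] | at most 2 | not in general | full row rank, over the rings of [1] |
| Cyclicity [5] | 1 | not in general | full row rank, polynomial |
| Theorem 3.4 | 1 | yes | Kovalevskaya type, polynomial or analytic, with parameters |
| Theorem 3.6 | at most $b(R)$ | yes | all polynomial or analytic |

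## 6. Conclusion

Conditioning a ghost task at a point is guaranteed to impose the original equations there precisely when the task is not differentiated. For formally solvable systems with polynomial or analytic coefficients, a single random polynomial column meets this requirement. For all other such systems, the number of tasks is bounded above and below by the obstructions to formal solvability, and it grows linearly when the system is replicated. For full row-rank ODE systems and for polynomial systems with isolated obstructions, these local data determine the number exactly.
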